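\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,tikz,natbib,hyperref}
\usetikzlibrary{arrows.meta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{myproof}{\par\medskip\noindent\textit{Proof.}\enspace\ignorespaces}{\hfill$\square$\par\medskip}
\newcommand{\fin}{~\hfill$\diamond$}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\act}{\mathsf{a}}
\newcommand{\pas}{\mathsf{p}}
\newcommand{\lr}{\leftrightarrow}

\begin{document}

\title{Peelability of banded sparse matrix spaces:\\ hardness starts at treewidth two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A digraph is peelable if its vertices can be ordered so that every prefix is covered by disjoint cycles. This is Belabbas' sufficient condition for a zero pattern to contain a Hurwitz matrix. Po\c{c}as, Ramos and Pequito showed that it can be checked one strongly connected component at a time, and that it is $\NP$-complete in general. We ask how much further the decomposition can be taken. Cut vertices can be handled: peelability is decidable in time $n^{\mathcal O(q)}$ when every block has at most $q$ vertices. Separators of size two cannot, unless $\mathrm P=\NP$: peelability is $\NP$-complete on digraphs that have both treewidth two and bandwidth at most five, and it stays hard when the digraph is known to be strongly connected and stable. It follows that the Fisher--Fuller condition on nested principal minors is $\NP$-complete for $\{0,\pm1\}$-matrices with eleven diagonals. Finally, at bandwidth five but without the restriction to treewidth two, it is $\NP$-hard to tell peelable digraphs from those that cannot be peeled even $n^{1-\varepsilon}$ vertices at a time.
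\end{abstract}

\section{Introduction}\label{sec:intro}

The interconnections of a network of linear agents fix the zero pattern of its system matrix, and the network can be made stable exactly when that pattern contains a Hurwitz matrix. \citet{belabbas2013} gave a necessary and a sufficient condition for this in terms of the cycles of the associated digraph. The sufficient one asks that the digraph can be built one vertex at a time while remaining covered by disjoint cycles. It is the graphical form of a theorem of \citet{fisher1958} and \citet{ballantine1970}, by which a matrix with a nested sequence of nonzero principal minors can be stabilized by a diagonal scaling. For sign patterns, the corresponding notion is the properly signed nest of \citet{johnson1997}. The condition is well understood for symmetric digraphs \citep{kirkoryan2014} and for digraphs sampled from step-graphons \citep{belabbas2026}.

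The closest work to ours is that of \citet{pocas2026}, who named the condition \emph{peelability}. They showed that it splits over strongly connected components, gave an exponential-time algorithm, and proved $\NP$-completeness by a reduction from satisfiability. Their digraphs contain a subdivision of the literal-clause incidence graph of the formula, and so have unbounded treewidth.

Many patterns of interest are far thinner than these. A platoon, or a discretized one-dimensional medium, has a banded system matrix, and its digraph falls apart along small separators. On such digraphs most familiar $\NP$-complete problems yield to dynamic programming \citep{courcelle1990}. One may therefore hope to continue the decomposition of \citet{pocas2026} along small separators and obtain an efficient test. We show where this approach ends.

\paragraph*{Main contributions.}
We first extend the decomposition to cut vertices. If every block of the underlying graph has at most $q$ vertices, then peelability is decidable in time $n^{\mathcal O(q)}$ (Theorem~\ref{thm:blocks}). This includes all digraphs of treewidth one.

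Our main result is that separators of size two already make the problem hard. Peelability is $\NP$-complete on digraphs of treewidth two, that is, on series-parallel patterns (Theorem~\ref{thm:tw2}). The hard instances can moreover be taken to have bandwidth at most five, to be strongly connected, and to be stable (Theorem~\ref{thm:main}). Since they are stable, no necessary condition for stability can screen them out. The same instances show that the Fisher--Fuller condition, and the existence of a properly signed nest, are hard to decide for banded matrices and sign patterns (Corollary~\ref{cor:minors}).

We then ask whether it helps to add several vertices in each step. For every $\varepsilon>0$, on digraphs of bandwidth at most five, it is $\NP$-hard to distinguish peelable digraphs from those that cannot be built in steps of $n^{1-\varepsilon}$ vertices (Theorem~\ref{thm:gap}). This result uses a second construction, which does not have treewidth two.

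Some other problems are known to be hard at treewidth two, such as edge-disjoint paths \citep{nishizeki2001} and distance-constrained labelling \citep{fiala2005}. The idea of encoding a packing problem as an ordering problem on a very thin graph appears in the work of \citet{monien1986} on bandwidth. Our hardness results concern the sufficient condition and its relaxations; we make no claim about the complexity of stability itself.

\paragraph*{Organization.}
Section~\ref{sec:prelim} collects the definitions, and Section~\ref{sec:blocks} gives the algorithm for small blocks. Section~\ref{sec:tw2} presents the basic reduction, Section~\ref{sec:band} makes it banded, and Section~\ref{sec:stable} shows that its instances are stable. Section~\ref{sec:gap} treats longer steps.

\section{Preliminaries and notation}\label{sec:prelim}

Let $G=(V,E)$ be a digraph on $n$ vertices, with self-loops allowed. We write $u\to v$ for an edge and $u\lr v$ for a $2$-cycle. The \emph{sparse matrix space} $\Sigma_G$ consists of the real matrices $A$ with $A_{uv}=0$ whenever $(u,v)\notin E$. A \emph{cover} of $W\subseteq V$ is a family of vertex-disjoint cycles whose vertex set is exactly $W$. A cover gives each vertex of $W$ one \emph{successor} and one \emph{predecessor}. We call $W$ \emph{coverable} if it has a cover; the empty set is coverable.
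\begin{itemize}
\item $G$ is \emph{stable} if $\Sigma_G$ contains a Hurwitz matrix.
\item $G$ is \emph{peelable} if it has a \emph{peeling chain}, by which we mean an ordering of all of $V$ whose prefixes are coverable.
\item $G$ is \emph{$r$-peelable} if there are coverable sets $\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_N=V$ with $|W_t\setminus W_{t-1}|\le r$ for all $t$. Thus $1$-peelable means peelable.
\end{itemize}
Coverability is a bipartite matching problem, so peelability is in $\NP$ \citep{pocas2026}.

\begin{theorem}[\citealp{belabbas2013}]\label{thm:belabbas}
Peelability implies stability.\fin
\end{theorem}

Blocks, treewidth and bandwidth refer to the underlying simple undirected graph. A \emph{block} is a maximal connected subgraph with no cut vertex of its own. To \emph{eliminate} a vertex is to delete it and make its neighbors pairwise adjacent. The treewidth is at most two exactly when all vertices can be eliminated in turn, each having at most two neighbors at that moment. The \emph{bandwidth} is at most $d$ if the vertices can be numbered by distinct integers so that adjacent vertices differ by at most $d$. In that order, every matrix of $\Sigma_G$ is supported on the $2d+1$ central diagonals. Our reductions produce the numbering explicitly.

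All reductions start from the following problem. A \emph{packing instance} $I$ consists of positive integers $a_1,\dots,a_k$, $m$ and $B$, written in unary, with $\sum_i a_i=mB$. It is \emph{solvable} if the items $1,\dots,k$ can be distributed among $m$ bins so that the sizes $a_i$ in each bin sum to at most $B$, and hence to exactly $B$. Deciding solvability is $\NP$-complete, since it includes \textsc{3-Partition} \citep{garey1979}.

\section{Small blocks can be handled in polynomial time}\label{sec:blocks}

The two sides of a cut vertex share one bit of information, namely which side covers it. Along a peeling chain this bit may flip many times, and we need a short summary of the histories that one side can produce. From the point of view of one side, a flip is \emph{active} ($\act$) if that side adds a vertex in the same step, and \emph{passive} ($\pas$) otherwise. A passive flip can be undone and redone at no cost. This lets us compress histories, in the spirit of the typical sequences of \citet{bodlaender1996}.

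\begin{definition}
A \emph{network} is a tree whose edges, called \emph{channels}, carry bits with given initial values. Each node is either a \emph{constraint}, which lists the allowed joint values of its channels, or a \emph{terminal}, which has one channel and a language over $\{\act,\pas\}$. A \emph{run} is a finite sequence of assignments that starts with the initial one and satisfies all constraints, in which each terminal labels every flip of its channel by $\act$ or $\pas$. The labels of each terminal must spell a word of its language, and each step may receive at most one label $\act$.~\hfill$\circ$
\end{definition}

A language is \emph{closed} if replacing an occurrence of $\pas$ by $\pas\pas\pas$ in one of its words always gives another of its words.

\begin{lemma}\label{lem:network}
Let $G$ be connected, with blocks of at most $q$ vertices. In time $2^q n^{\mathcal O(1)}$ one can build a network with $\mathcal O(n)$ nodes of degree at most $\max(q,3)$, in which every terminal has language $\{\act\}$, with the following properties. If $G$ is peelable, there is a run of $n$ steps. If there is any run, $G$ is peelable.\fin
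\end{lemma}

\begin{myproof}
Give each vertex $w$ a terminal, whose bit is $1$ while $w$ is absent. Give each block a constraint with one channel for each of its vertices, requiring that the vertices with bit $1$ form a coverable set. For each $w$, join its terminal and its channels from the blocks by the constraint that exactly one of these bits is $1$. Using partial sums, replace this last constraint by a path of constraints of degree at most three. The result is a tree. Initially all terminal bits are $1$ and all block bits are $0$.

Every cycle lies in a block. Hence a set $W$ is coverable if and only if the terminal bits describing $W$ extend to an assignment satisfying all constraints. In a run, each terminal flips exactly once and no two flip together, so runs correspond to peeling chains.
\end{myproof}

Let $C$ be a constraint all of whose channels, except possibly one channel $e$, lead to terminals. Consider the runs of the star formed by $C$ and those terminals, with no further condition on $e$. For each flip of $e$, write $\act$ if that step has a label $\act$, and $\pas$ otherwise. Let $L_C$ be the set of words so obtained. To \emph{contract} $C$ is to replace the star by a single terminal on $e$ with language $L_C$.

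\begin{lemma}\label{lem:contract}
A run before the contraction gives a run of the same length after it, and a run after the contraction gives a run before it. If the languages in the star are closed, so is $L_C$.\fin
\end{lemma}

\begin{myproof}
The first claim follows by restriction. For the second, take a run of the contracted network and a run of the star that spell the same word on $e$. Perform corresponding flips of $e$ simultaneously, and perform all other steps while the opposite side stands still. A simultaneous step has as many labels $\act$ as it had in the contracted network, so we obtain a run. Finally, a step of the star with no label $\act$ can be done, undone and done again. This replaces $\pas$ by $\pas\pas\pas$ on every channel that flips in it.
\end{myproof}

A word is \emph{mixed} if it contains both letters. Its \emph{type} consists of its first letter, its last letter and the parity of its length. The \emph{summary} $\widehat L$ of a closed language $L$ is the smallest closed language that contains
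\begin{itemize}
\item the words $\act^h$ and $\pas^h$, with $0\le h\le n$, that belong to $L$; and
\item every mixed word that has the same type as some mixed word of $L$.
\end{itemize}
The language $\widehat L$ is accepted by a nondeterministic automaton with $\mathcal O(n)$ states, and it contains every word of $L$ of length at most $n$.

\begin{lemma}\label{lem:summary}
Consider a network whose languages are closed, and replace the language $L$ of one terminal by $\widehat L$. If the new network has a run, so does the old one.\fin
\end{lemma}

\begin{myproof}
By Lemma~\ref{lem:contract}, we may contract the rest of the network to one terminal with a closed language $L'$. A run is now a pair of \emph{compatible} words, that is, words of equal length with no position where both have $\act$. Let $\rho\in\widehat L$ and $\tau\in L'$ be compatible. If $\rho$ is not mixed, then $\rho\in L$ and we are done. Otherwise, choose a mixed word $\sigma\in L$ of the same type as $\rho$. Both $\sigma$ and $\tau$ contain $\pas$, their lengths have the same parity, at least one of them begins with $\pas$, and at least one of them ends with $\pas$.

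These properties are symmetric in $\sigma$ and $\tau$, so assume that $\sigma$ begins with $\pas$. Let $N\ge|\sigma|+|\tau|$ be even, and put $D=|\sigma|-|\tau|$. If $\tau$ ends with $\pas$, then $\pas^N\sigma$ and $\tau\pas^{N+D}$ are compatible. Otherwise $\sigma$ ends with $\pas$; writing $\tau=\tau_1\pas\tau_2$, the words $\pas^N\sigma\pas^N$ and $\tau_1\pas^{2N+D+1}\tau_2$ are compatible. In both cases the new words lie in the same closed languages as $\sigma$ and $\tau$.
\end{myproof}

\begin{theorem}\label{thm:blocks}
Peelability is decidable in time $n^{\mathcal O(q)}$ on digraphs whose blocks have at most $q$ vertices. In particular, it is decidable in polynomial time on digraphs of treewidth one.\fin
\end{theorem}

\begin{myproof}
Connected components can be treated separately. Root the network of Lemma~\ref{lem:network} at a terminal. Repeatedly contract a constraint $C$ that is farthest from the root, along its channel towards the root, and replace $L_C$ by its summary. By Lemmas~\ref{lem:contract} and~\ref{lem:summary}, two statements remain true throughout: if $G$ is peelable there is a run of $n$ steps, and if there is a run then $G$ is peelable. At the end, the root faces a single terminal with some language $L$, and a run exists if and only if $\pas\in L$.

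The language $L_C$ is accepted by a product automaton with $n^{\mathcal O(q)}$ states. A state records the bits on the channels of $C$ and the states of the automata of its terminals, and steps that do not flip $e$ are empty transitions. The summary is found by $\mathcal O(n)$ membership tests and one emptiness test for each of the eight types.
\end{myproof}

\section{Peelability is NP-complete at treewidth two}\label{sec:tw2}

We now build a digraph $G_I$ from a packing instance $I$. The idea is to store numbers in the length of the history of a separator. A bin is able to pass a long cycle through the digraph $B$ times, and item $i$ needs such a cycle on $a_i$ separate occasions. One further interaction prevents a change of bin while an item is in progress.

A \emph{switch} is a pair of vertices $s,s'$ without self-loops such that $s\lr s'$ and $s'$ has no other edges. We refer to the switch by $s$. In a peeling chain, $s$ comes before $s'$. The switch is \emph{open} while $s$ is present and $s'$ is absent, so it is open during one nonempty interval of time. Once $s'$ is present, every cover contains $s\lr s'$, and we call the switch \emph{finished}. Hence a cover uses another edge at $s$ only if $s$ is open.

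The digraph has three kinds of gadgets, shown in Figure~\ref{fig:gadgets}.

\emph{Frame.} There are three vertices $u,v,x$, with self-loops at $u$ and $v$, and the $2$-cycle $v\lr x$.

\emph{Bin gadgets.} Bin $j$ has a switch $b_j$ with $x\lr b_j$. It also has $B$ \emph{supply switches} $y$, each with edges $b_j\to y\to u$.

\emph{Item gadgets.} Item $i$ has a switch $c_i$ with $c_i\lr v$. It also has $a_i$ \emph{units}. A unit consists of two switches $z,g$ with edges $u\lr z$, $z\to c_i$ and $z\to g\to c_i$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Stealth,thick,
 f/.style={circle,draw,minimum size=7mm,inner sep=0pt},
 s/.style={rectangle,draw,minimum size=7mm,inner sep=0pt}]
\node[f] (u) at (0,0) {$u$};
\node[s] (z) at (2,0.8) {$z$};
\node[s] (g) at (3.4,1.9) {$g$};
\node[s] (c) at (4.8,0.8) {$c_i$};
\node[f] (v) at (6.8,0.8) {$v$};
\node[f] (x) at (6.8,-0.8) {$x$};
\node[s] (b) at (4.8,-0.8) {$b_j$};
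\node[s] (y) at (2,-0.8) {$y$};
\draw[<->] (u)--(z); \draw[<->] (c)--(v);
\draw[<->] (v)--(x); \draw[<->] (x)--(b);
\draw[->] (z)--(c); \draw[->] (z)--(g); \draw[->] (g)--(c);
\draw[->] (b)--(y); \draw[->] (y)--(u);
\path[->] (u) edge[loop left] (u) (v) edge[loop right] (v);
\end{tikzpicture}
\caption{The frame, one unit of item $i$, and one supply switch of bin $j$. Squares are switches, whose primed vertices are not drawn.}
\label{fig:gadgets}
\end{figure}

\begin{lemma}\label{lem:complete}
If $I$ is solvable, then $G_I$ has a peeling chain that begins with $u,v,x$.\fin
\end{lemma}

\begin{myproof}
Fix a solution, and match the units of the items in each bin with the $B$ supply switches of that bin. After $u,v,x$, process the bins in turn. To process bin $j$, add $b_j$, process its items in turn, and add $b_j'$. To process item $i$, add $c_i$, process its units in turn, and add $c_i'$. To process a unit $(z,g)$ matched with $y$, add
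\[
z,\ y,\ g,\ g',\ y',\ z'.
\]
The first two prefixes are covered by self-loops. In later prefixes, the finished switches are covered by their $2$-cycles and the other vertices as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
open switches & cycles\\
\midrule
none & $(u)\,(v\ x)$\\
$b_j$ & $(u)\,(v)\,(x\ b_j)$\\
$b_j,c_i$ & $(u)\,(v\ c_i)\,(x\ b_j)$\\
$b_j,c_i,z$ & $(u\ z)\,(v\ c_i)\,(x\ b_j)$\\
$b_j,c_i,z,y$ & $(u\ z\ c_i\ v\ x\ b_j\ y)$\\
$b_j,c_i,z,y,g$ & $(u\ z\ g\ c_i\ v\ x\ b_j\ y)$\\
\bottomrule
\end{tabular}
\end{center}
No other set of open switches occurs.
\end{myproof}

We prove the converse in a slightly stronger form, which is needed in Section~\ref{sec:band}. A \emph{spare switch} is a new switch $d$ whose only other edges form a $2$-cycle with one of $u,v,x$.

\begin{lemma}\label{lem:sound}
Let $G$ consist of $G_I$ and any number of spare switches. If $G$ is peelable, then $I$ is solvable.\fin
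\end{lemma}

\begin{myproof}
Fix a peeling chain and a cover of each prefix. A \emph{$u$-switch} is a switch joined to $u$ by a $2$-cycle, so it is either some $z$ or a spare switch. Define \emph{$x$-switches} in the same way. We make four observations.
\begin{enumerate}
\item[(i)] \emph{At most one $u$-switch is open at any time. If some $u$-switch is open at every time in an interval, it is the same one throughout. The same holds for $x$-switches.}

The predecessor of an open $u$-switch must be $u$, which proves the first statement. Passing directly from one open $u$-switch to another would take two new vertices in one step. The argument for $x$ is identical.

\item[(ii)] \emph{If a supply switch $y$ of bin $j$ is open, then $b_j$ is open, $x$ is present, and some $u$-switch is open.}

The cover must contain $x\to b_j\to y\to u$. It therefore does not use the self-loop at $u$, and the successor of $u$ is an open $u$-switch.

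\item[(iii)] \emph{If $c_i$ is open and $x$ is present, then some $x$-switch is open.}

The successor of $c_i$ must be $v$. The successor of $x$ is therefore not $v$, so it is an open $x$-switch.

\item[(iv)] \emph{If the switch $g$ of a unit $(z,g)$ of item $i$ is open, then so are $z$, $c_i$ and some supply switch.}

The cover must contain $u\to z\to g\to c_i$. The predecessor of $u$ is neither $u$ nor $z$, and by (i) it is no other $u$-switch. Hence it is an open supply switch.
\end{enumerate}
For each unit, use (iv) to choose a supply switch $y(g)$ that is open at the time when $g$ is added. Consider two units $(z_1,g_1)$ and $(z_2,g_2)$, and let $J$ be the closed interval between the times when $g_1$ and $g_2$ are added.

Suppose that $y(g_1)=y(g_2)$. This switch is open throughout $J$. By (ii) and (i), one and the same $u$-switch is open throughout $J$, and (iv) gives $z_1=z_2$. Thus distinct units receive distinct supply switches.

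Suppose that both units belong to item $i$. By (iv) and (ii), $c_i$ is open and $x$ is present throughout $J$. By (iii) and (i), the same $x$-switch is open at both ends of $J$. By (ii), $y(g_1)$ and $y(g_2)$ belong to the same bin.

Assign each item to the bin that supplies its units. Each bin has only $B$ supply switches, so this solves $I$.
\end{myproof}

\begin{theorem}\label{thm:tw2}
Peelability is $\NP$-complete on digraphs of treewidth two with two self-loops.\fin
\end{theorem}

\begin{myproof}
The digraph $G_I$ has $\mathcal O(mB)$ vertices, and by Lemmas~\ref{lem:complete} and~\ref{lem:sound} it is peelable if and only if $I$ is solvable. Eliminate the primed vertices, then all $g$, then all $z$ and $y$, then all $c_i$ and $b_j$, and finally $u,v,x$. Each vertex has at most two neighbors when it is eliminated.
\end{myproof}

\section{Reduction to banded patterns}\label{sec:band}

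The digraph $G_I$ has vertices of large degree, so its bandwidth is large. We spread their edges out by two operations, one for one-way edges and one for $2$-cycles.

A \emph{relay into} a vertex $c$ is a set $R$ of new vertices, each with a self-loop, that forms together with $c$ a tree directed towards $c$. Any non-loop edge that entered $c$ may be redirected to enter a vertex of $R$ instead. A \emph{relay out of} $c$ is defined by reversing all directions.

\begin{lemma}\label{lem:relay}
For every $r\ge1$, inserting a relay does not change whether a digraph is $r$-peelable.\fin
\end{lemma}

\begin{myproof}
By symmetry, consider a relay $R$ into $c$. Let $W$ be a set of old vertices. A cover of $W$ in the old digraph uses at most one edge into $c$. Routing that edge through $R$ if it was redirected, and using self-loops on the rest of $R$, gives a cover of $W\cup R$. So we may add the vertices of $R$ first, one at a time, and then follow the old chain.

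Conversely, a cycle of the new digraph that meets $R$ is either a self-loop or follows the tree to $c$. Discarding these self-loops and shortening this path turns a cover of a set $W'$ into a cover of $W'\setminus R$ in the old digraph. So we may delete $R$ from every set of a chain.
\end{myproof}

The second operation is the usual vertex splitting of matching theory \citep{lovasz1986}. A \emph{wire} at $w\in\{u,v,x\}$ is a tree of $2$-cycles, rooted at $w$ and grown as follows. Initially $w$ is its only \emph{port}. At each stage we attach a path $p\lr d\lr d'$ to a port $p$, where the new vertex $d$ is a \emph{link} and the new vertex $d'$ is a port. Afterwards, each $2$-cycle that joins $w$ to a switch of $G_I$ may be moved from $w$ to any port of the wire. All other edges at $w$ stay in place. Splitting needs some care here, because a peeling chain also passes through partly built wires.

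\begin{lemma}\label{lem:wire}
Let $G$ be obtained from $G_I$ by inserting wires at $u$, $v$ and $x$. Then $G$ is peelable if and only if $I$ is solvable.\fin
\end{lemma}

\begin{myproof}
If we remove from a wire the path between two ports, possibly equal, then the rest is covered by $2$-cycles: pair each remaining port with its neighbor in the direction of the path. We call this the \emph{pairing property}.

Suppose that $I$ is solvable. In the chain of Lemma~\ref{lem:complete}, insert each wire directly after its root, in the order in which it was grown. Let $W$ be the prefix before the root. When a link $d$ is attached to a port $p$, use a cover of $W$, the cycle $p\lr d$, and the pairing property at $p$ in the wire grown so far. When $d'$ is added, use $d\lr d'$ together with the cover from two steps earlier.

Every other prefix is a prefix of the old chain together with complete wires. Take its cover in $G_I$. At each wire, the incoming edge now arrives at a port and the outgoing edge leaves from a port. Join these two ports along the wire and apply the pairing property. Hence $G$ is peelable.

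Conversely, take a peeling chain of $G$. We first show that every non-root vertex $w$ of a wire comes after its parent $p$. Let $S$ consist of $w$, its descendants in the wire, and both vertices of every switch attached to them. The set $S$ has no self-loops. For the wires at $u$ and $x$, the only edge entering $S$ is $p\to w$. For the wire at $v$, the only edge leaving $S$ is $w\to p$. The first vertex of $S$ in the chain needs a predecessor and a successor outside $S$. It is therefore $w$, and $p$ is already present.

Now regard each pair $(d,d')$ of a wire as a spare switch attached to its root. Let $G^+$ be $G_I$ with these spare switches; it has the same vertices as $G$. We claim that each prefix of the chain is coverable in $G^+$. Take a cover of the prefix in $G$, and a wire with $P\ge1$ ports and $D$ links present. By the previous paragraph, $D-(P-1)$ is the number of open pairs $(d,d')$ in this wire. The predecessor and the successor of a link are ports of the same wire, so $D\le P$. There are two cases.
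\begin{itemize}
\item If $D=P$, the present part of the wire is a union of cycles of the cover, and exactly one pair $(d,d')$ is open. Cover this part instead by the $2$-cycle between $d$ and the root, and by the $2$-cycles of the finished pairs.
\item If $D=P-1$, no pair is open. Among the edges of the cover that avoid the links, exactly one enters a port and exactly one leaves a port; both may be the self-loop at the root. Move these edges back to the root, and cover the finished pairs by their $2$-cycles.
\end{itemize}
Doing this at each wire proves the claim. So $G^+$ is peelable, and $I$ is solvable by Lemma~\ref{lem:sound}.
\end{myproof}

We now choose wires, and then relays, to obtain a digraph $H_I$. Each vertex receives a position $(t,\lambda)$, with a \emph{level} $t\in\mathbb Z$ and a \emph{lane} $\lambda\in\{0,\dots,4\}$. The items start at even levels $t_i$ and the bins at odd levels $e_j$, where
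\[
t_1=0,\qquad t_{i+1}=t_i+4a_i+2,\qquad e_j=-1-(j-1)(2B+2).
\]

\emph{Frame.} Put $u=(0,0)$, $v=(0,4)$ and $x=(-1,4)$. The wires at $u$ and $v$ run along lanes $0$ and $4$, respectively, up to level $t_k$, with ports at even levels. The wire at $x$ runs along lane $4$ down to level $e_m$, with ports at odd levels. A relay into $u$ runs along lane $0$ from level $e_m$ to level $-1$.

\emph{Item gadgets.} Put $c_i=(t_i,3)$ and $c_i'=(t_i,2)$, and join $c_i$ to the port $(t_i,4)$. A branch of the wire at $u$ starts at the port $(t_i,0)$ and occupies lane $1$ from level $t_i$ to level $t_i+4a_i-1$, with ports at odd levels. A relay into $c_i$ runs along lane $3$ from level $t_i+4a_i-1$ to level $t_i+1$. For the $h$-th unit, let $\ell=t_i+4h-1$ and place $z',z,g,g'$ in lane $2$ at levels $\ell-1,\dots,\ell+2$. Join $z$ to the port $(\ell,1)$, and redirect $z\to c_i$ and $g\to c_i$ to $(\ell,3)$.

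\emph{Bin gadgets.} Put $b_j=(e_j,3)$ and $b_j'=(e_j,2)$, and join $b_j$ to the port $(e_j,4)$. A relay out of $b_j$ runs along lane $3$ from level $e_j-1$ to level $e_j-2B$. A branch of the relay into $u$ runs along lane $1$ from level $e_j-2B$ to level $e_j$, and then enters $(e_j,0)$. For the $h$-th supply switch, let $\ell=e_j-2h$, put $y=(\ell,2)$ and $y'=(\ell+1,2)$, and use the edges $(\ell,3)\to y\to(\ell,1)$.

\begin{proposition}\label{prop:H}
The digraph $H_I$ has $\mathcal O(mB)$ vertices, bandwidth at most five and treewidth at most two. It is peelable if and only if $I$ is solvable.\fin
\end{proposition}

\begin{myproof}
The last statement follows from Lemmas~\ref{lem:relay} and~\ref{lem:wire}. The positions are distinct and occupy $\mathcal O(mB)$ levels. Give $(t,\lambda)$ the number $5t+\lambda$. Every edge stays within a level, or joins consecutive levels of one lane, or has the form $(\ell+1,2)\to(\ell,3)$. In each case the numbers of its ends differ by at most five.

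For the treewidth, eliminate the primed vertices of the switches of $G_I$, then all $g$, and then all $z$ and $y$. Each item or bin is now a ladder: it consists of two paths, in lanes $1$ and $3$, with some edges between vertices of equal level. It meets the rest of the graph only at its starting level. Eliminate it level by level from its other end. Each vertex has at most two neighbors when eliminated, and only an edge between lanes $0$ and $4$ at the starting level is left. What remains is a ladder in lanes $0$ and $4$, which is eliminated in the same way.
\end{myproof}

The reduction also applies to individual matrices. A matrix satisfies the \emph{Fisher--Fuller condition} if some simultaneous permutation of its rows and columns makes all leading principal minors nonzero. Equivalently, Gaussian elimination can be completed with nonzero pivots chosen on the diagonal. A sign pattern \emph{allows a properly signed nest} if, for some matrix with those signs and some such permutation, the leading principal minor of each order $h$ has sign $(-1)^h$.

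\begin{corollary}\label{cor:minors}
For $\{0,\pm1\}$-matrices of bandwidth at most five and treewidth at most two, deciding the Fisher--Fuller condition is $\NP$-complete, and deciding whether the sign pattern allows a properly signed nest is $\NP$-hard.\fin
\end{corollary}

\begin{myproof}
Call the one-way edges of $H_I$ \emph{forward}, and choose one forward edge in each $2$-cycle as follows. The edges $v\to x$ and $s\to s'$, for switches $s$ of $G_I$, are forward. In the wires at $u$ and $x$, and between their ports and switches, forward edges point away from the root. In the wire at $v$, and between its ports and switches, they point towards the root.

The forward edge of each $2$-cycle is the only edge that enters, or the only edge that leaves, some vertex set. For the wires these are the sets $S$ in the proof of Lemma~\ref{lem:wire}. For the other $2$-cycles take $\{s'\}$, or $\{s,s'\}$, or the wire at $x$ together with its attached switches. Hence the reverse edge lies on no other cycle. The forward edges other than $v\to x$ form an acyclic digraph, so every cycle of length at least three consists of forward edges and contains $v\to x$.

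Give weight $1$ to the forward edges and $-1$ to all other edges, including self-loops, and then exchange the weights of $v\to x$ and $x\to v$. In the resulting matrix $A$, every cycle has product $-1$. The principal minor of $A$ on a set $W$ is therefore $(-1)^{|W|}$ times the number of covers of $W$. If $W$ has no cover, this minor vanishes on all of $\Sigma_{H_I}$. So each of the two properties is equivalent to the peelability of $H_I$. The permutation is a certificate for the Fisher--Fuller condition.
\end{myproof}

\section{The hard instances are stable}\label{sec:stable}

We next show that $H_I$ is stable whether or not $I$ is solvable. Unsolvable instances thus lie in the gap between peelability and stability studied by \citet{pocas2026}. The tool is a first-order perturbation argument that adds two vertices at once; see \citet{grundy2012} and \citet{cavers2021} for related constructions of stable patterns.

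\begin{lemma}\label{lem:pair}
Suppose that $G[W]$ is stable and that $s,s'\notin W$ satisfy $s\lr s'$. If $s$ lies on a cycle of length at least two whose other vertices are in $W$, then $G[W\cup\{s,s'\}]$ is stable.\fin
\end{lemma}

\begin{myproof}
Let $s\to i$ and $j\to s$ be the edges of the cycle at $s$, and let $\ell\ge0$ be the length of its path from $i$ to $j$. The polynomial $(A^\ell)_{ij}$ is nonzero on $\Sigma_{G[W]}$, and the Hurwitz matrices form an open set. So we may choose a Hurwitz matrix $A\in\Sigma_{G[W]}$ for which
\[
F(\lambda)=\bigl[(\lambda I-A)^{-1}\bigr]_{ij}=\sum_{h\ge0}(A^h)_{ij}\lambda^{-h-1}
\]
is not identically zero. The rational function $F$ vanishes at infinity, so it has a pole, and all its poles lie in the open left half plane. Hence $F(\lambda)+F(-\lambda)\not\equiv0$, and there is an $\omega>0$ with $\operatorname{Re}F(\mathrm i\omega)\ne0$.

Extend $A$ to a matrix $M$ by setting $M_{ss'}=1$, $M_{s's}=-\omega^2$, $M_{si}=\eta$ and $M_{js}=1$, with zeros in the other new positions. Taking a Schur complement,
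\[
\det(\lambda I-M)=\det(\lambda I-A)\,\bigl(\lambda^2+\omega^2-\eta\lambda F(\lambda)\bigr).
\]
At $\eta=0$, the spectrum consists of that of $A$ and the simple eigenvalues $\pm\mathrm i\omega$. The derivatives of these two with respect to $\eta$ are $F(\pm\mathrm i\omega)/2$, which have the same nonzero real part. Thus $M$ is Hurwitz for small $\eta$ of the appropriate sign.
\end{myproof}

\begin{theorem}\label{thm:main}
Peelability is $\NP$-complete on digraphs of treewidth at most two and bandwidth at most five. It remains $\NP$-hard under the promise that the digraph is also strongly connected and stable.\fin
\end{theorem}

\begin{myproof}
By Proposition~\ref{prop:H}, it suffices to show that $H_I$ is strongly connected and stable. For every unit and every supply switch, the cycles $(u\ z\ c_i\ v\ x\ b_j\ y)$ and $(u\ z\ g\ c_i\ v\ x\ b_j\ y)$ of $G_I$ become cycles of $H_I$ through the wires and relays. Every vertex lies on one of these cycles or is joined to one by a path of $2$-cycles. They all contain $u$, so $H_I$ is strongly connected.

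The vertices with self-loops, together with $x$, induce a peelable digraph, which is stable by Theorem~\ref{thm:belabbas}. We add the other vertices in pairs using Lemma~\ref{lem:pair}. First add the pairs $(d,d')$ of the wires in the order of growth, and then the switches $z$, $c_i$ and $b_j$. Each of them forms a $2$-cycle with a port that is already present. Next add the supply switches, using the first kind of cycle above. Finally add the switches $g$, using the second kind.
\end{myproof}

\section{Longer steps do not help}\label{sec:gap}

Lemma~\ref{lem:pair} suggests weakening the sufficient condition by allowing suitable groups of vertices to be added at once. Such a rule would accept every $H_I$. In this section we show that weakening the step size cannot make the condition tractable on banded patterns. The switches are replaced by long paths, which a step of $r$ vertices cannot skip.

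Given a packing instance $I$ and an integer $r\ge1$, the digraph $K_{I,r}$ has three vertices $u,\alpha,\beta$ with self-loops, and the following gadgets.

\emph{Supply path.} Take vertices $y_1,\dots,y_T$, where $T=m(2B+r)$, and put $y_0=u$. For $1\le t\le T$, include the edges $y_t\to y_{t-1}$ and $u\to y_t$. Label $y_1,\dots,y_T$ by the word
\[
\bigl((\alpha\beta)^B\,0^r\bigr)^m ,
\]
whose $m$ factors $(\alpha\beta)^B$ represent the bins. A vertex labelled $\alpha$ or $\beta$ receives an edge from the vertex of that name.

\emph{Item cycles.} For item $i$, take a cycle $c_1\to c_2\to\dots\to c_\ell\to c_1$ of length $\ell=a_i(2r+2)+1$, and the edge $u\to c_1$. Label $c_1,\dots,c_{\ell-1}$ by the word
\[
(\alpha^r\,{*}\;\beta^r\,{*})^{a_i}.
\]
A vertex labelled $\alpha$ or $\beta$ sends an edge to the vertex of that name, and a vertex labelled $*$ sends an edge to both.

\begin{lemma}\label{lem:gap}
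If $I$ is solvable, then $K_{I,r}$ is peelable. If $K_{I,r}$ is $r$-peelable, then $I$ is solvable.\fin
\end{lemma}

\begin{myproof}
The only possible successor of $y_t$, for $t\ge1$, is $y_{t-1}$. The only possible predecessor of $c_t$, for $t\ge2$, is $c_{t-1}$. So a coverable set meets the supply path and each item cycle in an initial segment. We call the last vertex of such a segment its \emph{tip}, and call an item \emph{open} if its segment is neither empty nor complete. If an item is open, with tip $c_t$, then the cover must contain a cycle
\begin{equation}\label{eq:long}
u\to c_1\to\dots\to c_t\to\gamma\to y_h\to\dots\to y_1\to u,
\end{equation}
where $\gamma\in\{\alpha,\beta\}$ and $y_h$ is the supply tip. Thus at most one item is open, and while it is open the supply tip has a label $\gamma\in\{\alpha,\beta\}$ and the item tip has label $\gamma$ or $*$.

Conversely, any union of $\{u,\alpha,\beta\}$ with initial segments that obey these conditions is coverable. If an item is open, use \eqref{eq:long}. Otherwise, close the supply segment by the edge from $u$ to its tip, or use the self-loop at $u$ if the segment is empty. Cover the rest by complete item cycles and self-loops.

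Suppose that $I$ is solvable. Add $u,\alpha,\beta$, and process the bins in order and the items of each bin in turn. For item $i$, repeat the following $a_i$ times: add the next supply vertex, labelled $\alpha$; add the next $r+1$ item vertices; add the next supply vertex, labelled $\beta$; add the next $r+1$ item vertices. Then complete the item cycle. After each bin, add the $r$ supply vertices labelled $0$. The supply tip moves only when no item is open or the item tip is labelled $*$, and every prefix obeys the conditions above.

Now take a chain of coverable sets with steps of at most $r$ vertices. The tip of item $i$ must stop in each of its $2a_i$ stretches $\alpha^r$ and $\beta^r$. Choose one time for each stretch. At these times the supply tip has labels $\alpha,\beta,\dots,\alpha,\beta$, so it is at $2a_i$ distinct vertices. While the item is open, the supply tip can neither stop at a label $0$ nor jump over $r$ consecutive vertices. These $2a_i$ vertices therefore lie in one bin.

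Different items are open during disjoint intervals, and the chosen supply vertices of each item begin with $\alpha$ and end with $\beta$. Since the supply tip never moves back, no supply vertex is chosen for two items. Each bin has $2B$ vertices, so $I$ is solvable.
\end{myproof}

\begin{theorem}\label{thm:gap}
Fix $0<\varepsilon<1$. Among $n$-vertex digraphs of bandwidth at most five, it is $\NP$-hard to distinguish those that are peelable from those that are not $n^{1-\varepsilon}$-peelable. Hence every property that follows from peelability and implies $n^{1-\varepsilon}$-peelability is $\NP$-hard on these digraphs.\fin
\end{theorem}

\begin{myproof}
We lay out $K_{I,r}$ in five lanes. In lane $0$, place $u$ at level $0$, each $y_t$ at level $-t$, and the item cycles one after another at the positive levels. Place $\alpha$ at $(0,2)$ and $\beta$ at $(0,3)$. The other positions are used for relays:
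\begin{itemize}
\item lane $1$ is a relay out of $u$, which spreads in both directions from $(0,1)$;
\item lanes $2$ and $3$ hold relays into $\alpha$ and $\beta$ at the positive levels, and relays out of them at the negative levels;
\item at the levels of each item cycle, lane $4$ is a relay into its first vertex $c_1$, which carries the edge $c_\ell\to c_1$.
\end{itemize}
Every redirected edge meets its relay at the level of its other end. All edges now stay within a level or join consecutive levels of one lane, so the bandwidth is at most five.

There are at most $9rmB$ levels, so $n\le45rmB$. Take $r=(45mB)^{\lceil1/\varepsilon\rceil}$. The construction then takes polynomial time, and $n\le r^{1+\varepsilon}$, which gives $n^{1-\varepsilon}\le r$. The result follows from Lemmas~\ref{lem:relay} and~\ref{lem:gap}.
\end{myproof}

\section{Conclusion}

The decomposition of \citet{pocas2026} can be continued through cut vertices, which gives a polynomial-time test of peelability when the blocks have bounded size. Unless $\mathrm P=\NP$, there is no such test at treewidth two, even for banded patterns that are known to be stable. On banded patterns, the hardness also survives when many vertices may be added at once.

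Tridiagonal patterns are easy and patterns of bandwidth five are hard; our theorems leave bandwidths two to four open. They also leave open the complexity of stability itself on banded patterns. By Theorem~\ref{thm:gap}, if $\mathrm P\ne\NP$, a polynomial-time sufficient condition that includes Belabbas' must accept some banded patterns in which every nested sequence of coverable sets has a step of more than $n^{1-\varepsilon}$ vertices.

\end{document}
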